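\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\bar{\mathcal{H}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{Geometry from Dynamics: Contrastive Learning Recovers\\ a Conformal Copy of the Clean Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When augmentations of different samples never overlap, the contrastive loss of an invariant encoder depends only on the latent distribution. It therefore says nothing about the geometry of the clean data. We determine the geometry that training selects, for isometric group augmentations and encoders with a fixed smooth kernel. The selection principle is maximization of the average logarithmic volume of the latent manifold. We derive it from the full nonlinear loss in two regimes: unregularized gradient flow at low temperature, and gradient flow with vanishing weight decay at any temperature. For radial kernels of small bandwidth, both regimes lead to the same law. The augmentation orbits collapse, and the latent metric is the metric of the clean manifold multiplied by the density of the observed data. When the orbits have equal volume, a density $\rho$ on a $k$-dimensional manifold is thus sent to a multiple of $\rho^{1-k/2}$, and the limiting latent geometry determines the clean distribution up to similarity if and only if $k\neq2$.
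\end{abstract}

\section{Introduction}

A large part of modern representation learning works without labels. An encoder is trained to give the same features to augmented views of one sample and different features to unrelated samples. Contrastive methods such as SimCLR \cite{simclr} do this by balancing an attraction against a repulsion \cite{wangisola}.

Calder and Lee \cite{calderlee} describe this procedure through a corruption model. A clean distribution $\mu$ is hidden by random augmentations, the learner sees the result $\tilde\mu$, and training produces an invariant encoder $f$. They name the following as the main motivation for their work:
\begin{quote}
\emph{which geometric and topological features of $\mu$ can be read off from the latent distribution $f_\#\tilde\mu$?}
\end{quote}
They observe that the loss cannot settle this. On invariant encoders it is a function of $f_\#\tilde\mu$ alone, so it is unchanged by every measure-preserving rearrangement of the clean data. By Moser's theorem \cite{moser}, all smooth positive probability densities on a connected closed manifold are then indistinguishable. Any answer must come from the way the encoder is trained. The analysis in \cite{calderlee} gives a kernel condition for two classes to separate early in training, and it leaves the relation between $f_\#\tilde\mu$ and $\mu$ open.

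In this paper we compute that relation when the clean data lie on a manifold and the encoder has a fixed kernel. The argument has two parts. We first show that training removes the augmentations and then maximizes the average logarithmic volume of the latent manifold. We then solve the volume problem for local kernels.

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\vspace{1mm}
{\bf Contribution:} Let the clean data lie on a $k$-dimensional manifold $(M,g_M)$, and let $\tilde\rho$ be the density of the augmented data. For a radial kernel of small bandwidth, contrastive training induces on $M$, up to a global scale, the metric
\[
\hat g=\tilde\rho\,g_M .
\]
Theorem~\ref{thm:main} gives the precise limits. The law holds both without regularization and with vanishing weight decay, and it does not depend on the profile of the kernel. If the augmentation orbits have equal volume, it can be inverted to recover the clean distribution exactly when $k\ne2$.
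\vspace{1mm}
\end{minipage}}
\end{center}

The closest earlier results concern identifiability at global minimizers. Zimmermann et al.\ \cite{zimmermann} recover latent variables up to an isometry when the positive pairs themselves encode latent distances. When the augmentations leave the content fixed, as they do here, von K\"ugelgen et al.\ \cite{kugelgen} recover the content up to an unknown invertible map. Zaliaduonis et al.\ \cite{zaliaduonis} show that the objective then fails to select isometries, and they argue that inductive bias must decide the geometry. To our knowledge, the metric selected in this way has not been identified before. Guarantees for clusters use overlapping augmentations \cite{haochen} or restrictions on the function class \cite{saunshi,haochenma,parulekar}. Training dynamics have been analyzed for sparse coding data \cite{wenli} and for a linearized Barlow Twins model \cite{simon}.

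Several ingredients have precedents. The repulsion term is an entropy estimator \cite{wangisola}, and its low-temperature limit at a fixed encoder is computed in \cite{cai}. Maximizing a log-Jacobian is the infomax principle \cite{bell}. Our two regimes parallel the two standard routes to maximum margin in classification, by vanishing regularization \cite{rosset} and by gradient descent \cite{soudry}. Narrow kernels are known to give almost isometric embeddings before any training \cite{bbg}. Power laws for densities occur in self-organizing maps \cite{ritter}. Dimension two is also special for the continuum SNE energy \cite{tsne}, where the geometry is supplied to the loss through affinities.

Our scope differs from that of \cite{calderlee}. We use their population loss with Euclidean similarity, without linearizing it and without assuming overlap. On the other hand, our kernel is fixed in time, as in \cite{jacot}, and we do not explain how a kernel evolves.

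\medskip
\noindent{\bf Outline:} Section~\ref{sec:model} sets up the model. Section~\ref{sec:opt} derives the maximum-volume principle. Section~\ref{sec:dyn} analyzes the training dynamics and proves the conformal law. Section~\ref{sec:cons} describes what the latent distribution retains. Three technical proofs are in the appendix.

\section{Contrastive learning}\label{sec:model}

The augmentations form a closed subgroup $\Gamma\subset O(D)$ with Haar probability measure $d\gamma$. Rotations, flips and cyclic shifts are examples. The observed data lie on a compact smooth $n$-dimensional submanifold $X\subset\R^D$ without boundary, on which $\Gamma$ acts freely. The clean manifold is $M=X/\Gamma$, of dimension $k\ge1$, with projection $\pi$ and quotient metric $g_M$. It may be disconnected, and we truncate all geodesic distances at $1$.

The clean distribution is $\mu=\rho\,\vol_M$, with $\rho$ smooth and positive. The observed distribution $\tilde\mu$ is obtained by drawing an orbit from $\mu$ and then a uniform point on that orbit. Its density on $X$ is
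\[
\tilde\rho=\rho/v,
\]
where $v(x)$ is the volume of the orbit $x$, or its cardinality if $\Gamma$ is finite. We identify invariant functions on $X$ with functions on $M$.

\begin{definition}
For $f:X\to\R^d$ and a temperature $\tau>0$, the population contrastive loss of \cite{calderlee} is
\[
L_\tau(f)=\frac1{2\tau}\iint|f(\gamma u)-f(u)|^2\,d\gamma\,d\tilde\mu(u)+\int\log Z(u)\,d\tilde\mu(u),
\qquad
Z(u)=\int e^{-|f(u')-f(u)|^2/2\tau}\,d\tilde\mu(u').
\]
\end{definition}

We always write $f=m+w$, where $m(u)=\int f(\gamma u)\,d\gamma$ is the orbit average. The first term of the loss equals $\tau^{-1}\|w\|_{L^2}^2$, with $L^2=L^2(\tilde\mu)$. The differential of $f$ is $J_f$, and the \emph{latent metric} is $g_f=J_f^\top J_f$. Traces and determinants of metrics on $M$ are taken relative to $g_M$.

The components of the encoder lie in the reproducing kernel Hilbert space $\cH$ of a kernel $K$ on $X$. This corresponds to training a linear layer on fixed, possibly infinitely many, features. We write $K_u=K(\cdot,u)$, and $\bH$ is the subspace of invariant functions.

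\begin{assumption}[Kernel]\label{as:kernel}
The kernel is smooth, $K(\gamma u,\gamma u')=K(u,u')$ for all $\gamma\in\Gamma$, and finitely many functions in $\bH$ give an embedding of $M$.
\end{assumption}

Unmarked norms and inner products are those of $\cH^d$. We allow $d=\infty$, meaning that the latent space is $\ell^2$. Orbit averaging is the orthogonal projection onto $\bH$, and $\bH$ has kernel $\bar K(\pi u,\pi u')=\int K(u,\gamma u')\,d\gamma$. Smoothness gives $\|f\|_{C^j}\le C_j\|f\|$ for every $j$, uniformly in $d$. Restricting the integral that defines $Z$ to a small ball therefore gives
\begin{equation}\label{eq:crude}
-n\log\bigl(1+\|f\|/\sqrt\tau\bigr)-C\le\log Z(u)\le0 .
\end{equation}

Training is the gradient flow in $\cH^d$ with weight decay $\lambda\ge0$:
\begin{equation}\label{eq:flow}
\dot f=-\nabla L_\tau(f)-\lambda f .
\end{equation}
Let $p$ be the law of a pair $(u,u')$ in which $u\sim\tilde\mu$ and $u'$ has conditional law
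\[
p_u(du')=Z(u)^{-1}e^{-|f(u')-f(u)|^2/2\tau}\,\tilde\mu(du').
\]
With $\Delta\psi=\psi(u')-\psi(u)$, we have
\begin{equation}\label{eq:grad}
-\langle\nabla L_\tau(f),\psi\rangle=\frac1\tau\,\E_p[\Delta f\cdot\Delta\psi]-\frac2\tau\langle w,\psi\rangle_{L^2}.
\end{equation}
This vector field is locally Lipschitz and grows at most linearly, so the flow exists for all time.

\begin{assumption}[Initialization]\label{as:init}
We have $f_0=d^{-1/2}(\phi_1,\dots,\phi_d)$, where the $\phi_j$ are independent copies of a random $\phi\in\cH$ with $\E\|\phi\|^2<\infty$, and $Q=\E[\phi\otimes\phi]$ is injective.
\end{assumption}

Both assumptions are in force throughout. It is useful to write $f(u)=WK_u$, where $W$ is a Hilbert--Schmidt operator with norm $\|f\|$. We call $G=W^*W$ the Gram operator. All flows below commute with linear isometries of the latent space, so we may replace $W$ by $G^{1/2}$, regarding $\cH$ as a subspace of $\ell^2$. The Powers--St{\o}rmer inequality \cite{powers} states that $\|G_1^{1/2}-G_2^{1/2}\|_{HS}^2\le\tr|G_1-G_2|$. Combined with the law of large numbers in trace norm, it shows that almost surely, up to latent isometries,
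\begin{equation}\label{eq:lln}
f_0\longrightarrow f_0^\infty\quad\text{in }\cH^\infty\text{ as }d\to\infty,\qquad\text{where } f_0^\infty(u)=Q^{1/2}K_u .
\end{equation}

\section{Optimality condition}\label{sec:opt}

For an invariant encoder $m$, define its logarithmic volume and the associated energy by
\[
\cV(m)=\frac12\int_M\log\det g_m\,d\mu,\qquad \cF(m)=\frac12\|m\|^2-\cV(m).
\]
We compare $\cF$ with
\[
\cF_\eps(f)=L_\eps(f)+\frac12\|f\|^2-\frac k2\log(2\pi\eps)-\int\log\rho\,d\mu,\qquad f\in\cH^\infty .
\]
Up to an additive constant, the training objective $L_\tau(f)+\frac\lambda2\|f\|^2$ equals $\cF_{\lambda\tau}(\sqrt\lambda f)$.

\begin{theorem}[Maximum-Volume Principle]\label{thm:volume}
The functional $\cF$ attains its minimum on $\bH^\infty$, and all minimizers have the same latent metric $g_*$. If $\cF_\eps(f_\eps)\le\inf\cF_\eps+o(1)$ as $\eps\to0$, then $g_{f_\eps}\to\pi^*g_*$ uniformly on $X$.
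\end{theorem}

\begin{proof}
\emph{Upper bound.} If $m\in\bH^\infty$ embeds $M$, Laplace's method gives, uniformly on $M$,
\[
Z=(2\pi\eps)^{k/2}\rho\,(\det g_m)^{-1/2}(1+o(1)).
\]
Hence $\cF_\eps(m)\to\cF(m)$. For general $m$, let $\iota$ be the embedding from Assumption~\ref{as:kernel}. Then $m\oplus\delta\iota$ is an embedding, with energy at most $\cF(m)+\delta^2\|\iota\|^2/2$. Therefore
\begin{equation}\label{eq:limsup}
\limsup_{\eps\to0}\inf\cF_\eps\le\inf\cF<\infty .
\end{equation}

\emph{Lower bound.} By \eqref{eq:crude}, each $\cF_\eps$ is bounded below, so a family $f=f_\eps$ as in the statement exists. By \eqref{eq:crude} and \eqref{eq:limsup},
\begin{equation}\label{eq:apriori}
\eps^{-1}\|w\|_{L^2}^2+\|f\|^2\le C\log(1/\eps).
\end{equation}
Fix a smooth Riemannian metric $g'$ on $M$. Let $r_x$ be the probability measure proportional to $\exp(-\dist_{g'}(x,x')^2/2\eps)\,\mu(dx')$. Laplace's method gives, uniformly in $x$,
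\begin{align*}
-\mathrm{KL}(r_x|\mu)&=\frac k2+\frac k2\log(2\pi\eps)+\log\rho(x)-\frac12\log\det g'(x)+O(\sqrt\eps),\\
\frac1\eps\int|m(x')-m(x)|^2\,r_x(dx')&=\tr(g'^{-1}g_m)(x)+O(\sqrt\eps\,\|m\|^2).
\end{align*}
It also shows that the second marginal of $\mu(dx)\,r_x(dx')$ has density $1+O(\sqrt\eps)$ with respect to $\mu$.

Given $u$ in the orbit $x$, draw $x'\sim r_x$ and then $u'$ uniformly in the orbit $x'$. Jensen's inequality gives
\[
\log Z(u)\ge-\mathrm{KL}(r_x|\mu)-\frac1{2\eps}\E\bigl[|\Delta f|^2\bigm|u\bigr].
\]
Now average over $u\sim\tilde\mu$. Given $(x,x')$, the vectors $w(u)$ and $w(u')$ are independent and centered. Thus
\[
\E|\Delta f|^2=\E|\Delta m|^2+(2+O(\sqrt\eps))\|w\|_{L^2}^2 .
\]
The leading contribution of $w$ cancels the attraction term exactly. Using \eqref{eq:apriori} for the errors, we obtain
\begin{equation}\label{eq:liminf}
\cF_\eps(f)\ge\frac12\|f\|^2-\frac12\int\bigl(\log\det g'+\tr(g'^{-1}g_m)-k\bigr)\,d\mu-o(1).
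\end{equation}

\emph{Passage to the limit.} Taking $g'$ to be a large multiple of $g_M$ in \eqref{eq:liminf} shows that $\|f_\eps\|$ is bounded. Along a subsequence, the Gram operators converge in the weak operator topology to some $G\succeq0$ with $\tr G\le\liminf\|f_\eps\|^2$. Their quadratic forms converge uniformly on compact subsets of $\cH$. The derivatives of $K_u$ and of $\bar K_x$ along unit vectors form such subsets. Hence $m_*(u)=G^{1/2}K_u$ is invariant by \eqref{eq:apriori}, and $g_{f_\eps}\to\pi^*g_{m_*}$ and $g_{m_\eps}\to g_{m_*}$ uniformly.

Apply \eqref{eq:liminf} with $g'=g_{m_*}+\delta g_M$, for which $\tr(g'^{-1}g_{m_*})\le k$. Letting $\eps\to0$ and then $\delta\to0$ gives $\liminf\cF_\eps(f_\eps)\ge\cF(m_*)$. By \eqref{eq:limsup}, $m_*$ is a minimizer.

Finally, if $m_1$ and $m_2$ are minimizers, then $(m_1\oplus m_2)/\sqrt2$ averages their squared norms and their metrics. Strict concavity of $\log\det$ forces $g_{m_1}=g_{m_2}$. The limit is therefore independent of the subsequence.
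\end{proof}

The metric $g_*$ depends only on $\mu$ and $\bar K$. We show next that training finds it.

\section{Optimization of the encoder}\label{sec:dyn}

\subsection{Gradient flow with weight decay}

The objective is not convex in $f$ and can have critical points that are not minimizers. The next proposition, proved in Appendix~\ref{app:global}, shows that these do not obstruct training when $d$ is large.

\begin{proposition}[Global Convergence]\label{prop:global}
Let $\lambda,\tau>0$ and $F(f)=L_\tau(f)+\frac\lambda2\|f\|^2$. On the event \eqref{eq:lln}, the flow \eqref{eq:flow} satisfies
\[
\lim_{d\to\infty}\lim_{t\to\infty}F(f_t)=\min_{\cH^\infty}F .
\]
\end{proposition}

\begin{corollary}[A Canonical Latent Geometry]\label{cor:canonical}
For every $\tau>0$, almost surely,
\[
\lim_{\lambda\to0}\ \limsup_{d\to\infty}\ \limsup_{t\to\infty}\ \|\lambda g_{f_t}-\pi^*g_*\|_{L^\infty(X)}=0 .
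\]
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:global}, for large $d$ and then large $t$ we have $\cF_{\lambda\tau}(\sqrt\lambda f_t)\le\inf\cF_{\lambda\tau}+\lambda$. A failure of the claim would thus give a sequence contradicting Theorem~\ref{thm:volume}.
\end{proof}

\subsection{Gradient flow without weight decay}

When $\lambda=0$, the objective contains no norm, and any selection is due to the dynamics. At low temperature the dynamics reduce to the \emph{volume flow} on $\bH^d$,
\begin{equation}\label{eq:volflow}
\dot m=\nabla\cV(m),\qquad \langle\nabla\cV(m),\psi\rangle=\int\tr(J_m^+J_\psi)\,d\mu,\qquad J_m^+=g_m^{-1}J_m^\top .
\end{equation}
This vector field is locally Lipschitz on the open set of immersions. We need one bound on the softmax weights that holds for every encoder.

\begin{lemma}\label{lem:softmax}
Let $d<\infty$, let $\nu$ be any probability measure, and let $f$ be any measurable map into $\R^d$. Define $p$ as above, with $\nu$ in place of $\tilde\mu$. Then
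\[
\E_p|\Delta f|^2\le C\tau,\qquad \E_p|\Delta\psi|^2\le C\|\psi\|_{L^2(\nu)}^2,
\]
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Partition $\R^d$ into cubes $I$ of side $\sqrt\tau$. On $f^{-1}(I)$ we have $Z\ge e^{-d/2}\nu(f^{-1}(I))$, so $\int_{f^{-1}(I)}Z^{-1}d\nu\le e^{d/2}$. Summing over the cubes gives, for every $u'$,
\[
\int\bigl(1+|\Delta f|^2/\tau\bigr)\,e^{-|\Delta f|^2/2\tau}\,Z(u)^{-1}\,d\nu(u)\le C .
\]
Integration in $u'$ gives the first bound. The same estimate shows that the second marginal of $p$ is at most $C\nu$, which gives the second.
\end{proof}

\begin{theorem}[Invariance and the Volume Flow]\label{thm:flow}
Let $\lambda=0$, $d<\infty$ and $f_0=m_0+w_0\in\cH^d$. Suppose that \eqref{eq:volflow} has a solution $\bar m_t$ on $[0,T]$ that starts at $m_0$ and consists of embeddings of $M$. Then the solution of \eqref{eq:flow} satisfies, for every $t_0\in(0,T]$,
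\[
\sup_{0\le t\le T}\|m_t-\bar m_t\|+\sup_{t_0\le t\le T}\|w_t\|\longrightarrow0\qquad\text{as }\tau\to0 .
\]
\end{theorem}

\begin{proof}
Choose $r_0>0$ so that on the closed balls of radius $r_0$ around the points $\bar m_t$, the field $\nabla\cV$ is uniformly Lipschitz and
\begin{equation}\label{eq:bilip}
|m(x)-m(x')|\ge c\dist(x,x').
\end{equation}
Let $T_\tau$ be the first time at which $\|m_t-\bar m_t\|=r_0$, or $T$ if there is none. We work on $[0,T_\tau]$. Let $P=P(x)$ be the orthogonal projection onto the range of $J_m(x)$, let $P^\perp=I-P$, and set
\[
\alpha=\tau^{-1/2}\|w\|_{L^2},\qquad \beta=\tau^{-1/2}\|Pw\|_{L^2}.
\]
The constants $C$ below depend neither on $\tau$ nor on the time $t_1$ chosen in Step 1.

\emph{Step 1: the initial layer.} Testing \eqref{eq:grad} with $w$ and using Lemma~\ref{lem:softmax} gives
\[
\frac d{dt}\frac12\|w\|^2\le C\alpha-2\alpha^2\le C-\alpha^2 .
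\]
Hence $\|w_t\|\le C$ and $\int\alpha^2dt\le C$. For invariant $\psi$, \eqref{eq:bilip} gives $|\Delta\psi|\le C\|\psi\|(|\Delta f|+|\Delta w|)$. Thus $\|\dot m\|\le C(1+\alpha)$, and
\begin{equation}\label{eq:layer1}
\|m_t-\bar m_t\|\le C\sqrt t .
\end{equation}

Define an operator $\mathcal C$ on $\cH^d$ by $\langle\mathcal C\psi,\psi'\rangle=\langle\psi,\psi'\rangle_{L^2}$. It is positive and injective, and it commutes with orbit averaging. The difference $\psi_t=w_t-e^{-2t\mathcal C/\tau}w_0$ vanishes at $t=0$ and satisfies
\[
\frac d{dt}\frac12\|\psi_t\|^2=\frac1\tau\E_p[\Delta f\cdot\Delta\psi_t]-\frac2\tau\|\psi_t\|_{L^2}^2\le C .
\]
Fix a small $t_1>0$, so that $t_1<T_\tau$ by \eqref{eq:layer1}. The spectral theorem gives $e^{-2t_1\mathcal C/\tau}w_0\to0$, and therefore
\begin{equation}\label{eq:layer2}
\|w_{t_1}\|^2\le Ct_1+o(1).
\end{equation}

At some time before $t_1$ we have $L_\tau\le\alpha^2\le C/t_1$. The loss decreases, so \eqref{eq:crude} gives $\|w_t\|_{L^2}^2\le C\tau\log(1/\tau)$ on $[t_1,T_\tau]$ for small $\tau$. For $j$ large, interpolation gives $\|w\|_{C^1}\le C\|w\|_{L^2}^{0.99}\|w\|_{C^j}^{0.01}$. Hence, for small $\tau$,
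\begin{equation}\label{eq:wsmall}
\|w_t\|_{C^1}\le\tau^{0.49}\qquad\text{on }[t_1,T_\tau].
\end{equation}

\emph{Step 2: the effective force.} Fix $t\in[t_1,T_\tau]$ and $u\in X$. Put $x=\pi u$ and $J=J_m(x)$. Let $s$ be the local section of $\pi$ through $u$ given by horizontal geodesics. For $\xi\in T_xM$ and $\gamma\in\Gamma$, write
\[
u'=\gamma\,s\bigl(\exp_x(\sqrt\tau\,\xi)\bigr),\qquad z=z(\gamma)=\frac{w(\gamma u)-w(u)}{\sqrt\tau}.
\]
By \eqref{eq:wsmall}, $|z|\le2\tau^{-0.01}$. By \eqref{eq:crude}, \eqref{eq:bilip} and \eqref{eq:wsmall}, the complement of the region $|\xi|\le\tau^{-0.02}$ has $p_u$-probability smaller than any power of $\tau$. Inside this region, for invariant $\psi$ with $\|\psi\|\le1$,
\[
\frac{\Delta f}{\sqrt\tau}=J\xi+z+O(\tau^{0.46}),\qquad
\frac{\Delta w}{\sqrt\tau}=z+O(\tau^{0.46}),\qquad
\frac{\Delta\psi}{\sqrt\tau}=J_\psi\xi+O(\tau^{0.46}).
\]
The density of $p_u$ there is thus within a factor $1+O(\tau^{0.44})$ of the model law proportional to $e^{-|J\xi+z|^2/2}\,d\xi\,d\gamma$, whose tail is also negligible. The products that we need to average have size $O(\tau^{-0.04})$. We may therefore compute their means under the model law, with a uniform error $O(\tau^{1/3})$.

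Under the model law, $\gamma$ has density proportional to $e^{-|P^\perp z|^2/2}$, and $\zeta=J\xi+Pz$ is an independent standard Gaussian in the range of $J$. Since $J\xi+z=\zeta+P^\perp z$ and $\xi=J^+(\zeta-Pz)$, we obtain
\begin{align}
\tau^{-1}\E_{p_u}[\Delta f\cdot\Delta\psi]&=\tr(J^+J_\psi)-\E\bigl[P^\perp z\cdot J_\psi J^+Pz\bigr]+O(\tau^{1/3}),\label{eq:force1}\\
\tau^{-1}\E_{p_u}[\Delta f\cdot\Delta w]&=\E|P^\perp z|^2+O(\tau^{1/3}).\label{eq:force2}
\end{align}

Now average over $u$. Lemma~\ref{lem:softmax}, applied on each orbit to the map $P^\perp w$, bounds the averages of $|P^\perp z|^2$ and $|Pz|^2$ by $C$ and $C\beta^2$. So \eqref{eq:force1} gives
\begin{equation}\label{eq:mdot}
\|\dot m-\nabla\cV(m)\|\le C\beta+O(\tau^{1/3}).
\end{equation}
The weight $e^{-|P^\perp z|^2/2}$ is a decreasing function of $|P^\perp z|^2$. Hence $\E|P^\perp z|^2\le\int|P^\perp z|^2d\gamma$, and the right side averages over $u$ to $2(\alpha^2-\beta^2)$. The attraction term in \eqref{eq:grad} contributes $-2\alpha^2$, so \eqref{eq:force2} gives
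\begin{equation}\label{eq:wdot}
\frac d{dt}\frac12\|w\|^2\le-2\beta^2+O(\tau^{1/3}).
\end{equation}

\emph{Step 3: conclusion.} By \eqref{eq:layer2} and \eqref{eq:wdot},
\[
\sup_{[t_1,T_\tau]}\|w_t\|^2+\int_{t_1}^{T_\tau}\beta^2\,dt\le Ct_1+o(1).
\]
Then \eqref{eq:layer1}, \eqref{eq:mdot} and Gr\"onwall's inequality give $\sup_{[0,T_\tau]}\|m_t-\bar m_t\|\le C\sqrt{t_1}+o(1)$. For small $t_1$ and then small $\tau$, this forces $T_\tau=T$. Letting $\tau\to0$ and then $t_1\to0$ finishes the proof.
\end{proof}

The repulsion can cancel the attraction in directions normal to the latent manifold, so \eqref{eq:wdot} controls only the tangential part of $w$. By \eqref{eq:mdot}, this is the only part that perturbs the volume flow.

\subsection{Continuum limit for local kernels}

From now on we take
\begin{equation}\label{eq:kernel}
K(u,u')=h^{-n}\kappa\bigl((u-u')/h\bigr),
\end{equation}
where $\kappa$ is a radial Schwartz function on $\R^D$ with strictly positive Fourier transform, such as a Gaussian. Then $\cH$ contains the restriction to $X$ of every real function with Fourier transform in $C_c^\infty$. Thus $\bH$ is dense in $C^1(M)$, and Assumption~\ref{as:kernel} holds. For $\omega\in\R^k$, put
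\[
\sigma(\omega)=\int_{\R^n}e^{-i(\omega,0)\cdot\zeta}\,\kappa(\zeta,0)\,d\zeta,\qquad \Lambda=\max_\omega|\omega|^2\sigma(\omega).
\]
The function $\sigma$ is radial and Schwartz. It is positive because it is a positive multiple of $\int_{\R^{D-n}}\hat\kappa(\omega,0,\omega')\,d\omega'$.

A \emph{blow-up sequence} consists of bandwidths $h\to0$ and points $x_h\to x$ in $M$ with convergent orthonormal frames. We write $x_h^\xi=\exp_{x_h}(h\xi)$, and we read tensors in normal coordinates at $x_h$. For the unregularized flow we require the initialization to be locally stationary at scale $h$.

\begin{assumption}[Local Stationarity]\label{as:local}
Let $\bar\phi$ be the orbit average of $\phi$. The tensor $B_0(x,x')=h^2\,\E[\nabla\bar\phi(x)\nabla\bar\phi(x')^\top]$ is bounded uniformly in $h$. Along every blow-up sequence,
\[
B_0(x_h^\xi,x_h^{\xi'})\longrightarrow\int_{\R^k}e^{i\omega\cdot(\xi-\xi')}\,\omega\omega^\top q_0(x,\omega)\,d\omega
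\]
locally uniformly. Here $q_0$ is continuous on $TM$, even in $\omega$, and satisfies $0<q_0\le C(1+|\omega|)^{-k-1}\sigma(\omega)$.
\end{assumption}

We do not require $q_0$ to be isotropic, so the initial metric need not be conformal to $g_M$. The following lemma is proved in Appendix~\ref{app:kernel}.

\begin{lemma}\label{lem:kernel}
Let $N_h(x,x')=h^2\nabla_x\nabla_{x'}^\top\bar K(x,x')$. Let $\eta$ be the matrix-valued function on $\R^k$ with Fourier transform $\omega\omega^\top\sigma(\omega)$.
\begin{enumerate}
\item[(i)] For every $j$, $|N_h(x,x')|\le C_jh^{-k}(1+\dist(x,x')/h)^{-j}$. Along every blow-up sequence, $h^kN_h(x_h^\xi,x_h^{\xi'})\to\eta(\xi-\xi')/v(x)$ locally uniformly.
\item[(ii)] There are numbers $\Lambda_h\to\Lambda$ such that $h^2\int_M|\nabla\psi|^2\,v\,d\vol_M\le\Lambda_h\|\psi\|^2$ for all $\psi\in\bH$.
\item[(iii)] Let $\Omega\supset X$ be an open ball and $\mathcal W$ a white noise on $\Omega$. Then
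\[
\phi=h^{(k-n-D)/2}\int_\Omega\kappa\bigl((\cdot-z)/h\bigr)\,d\mathcal W(z)
\]
satisfies Assumptions~\ref{as:init} and~\ref{as:local}.
\end{enumerate}
\end{lemma}

The initialization in (iii) is a radial basis function network with independent Gaussian coefficients, and it does not use the data density.

As $h\to0$, the volume flow decouples into one matrix equation at each point $x\in M$:
\begin{equation}\label{eq:ode}
\dot b_t=\tilde\rho(x)\,a_t^{-1},\quad b_0=0,\qquad
a_t=\int\omega\omega^\top q_t\,d\omega,\qquad
q_t=q_0(x,\omega)\,e^{2\sigma(\omega)\,\omega^\top b_t\omega}.
\end{equation}
Since $b_t\succeq0$ and $a_t\succeq a_0\succ0$, the solution exists for all time. It is continuous in $x$. The next proposition is proved in Appendix~\ref{app:local}.

\begin{proposition}[Local Limit]\label{prop:local}
Let Assumption~\ref{as:local} hold, and fix $T<\infty$. For small $h$, the volume flow started from the orbit average of $f_0^\infty$ exists on $[0,T]$ and consists of embeddings. Moreover, $h^2g_{m_t}\to a_t$ uniformly on $[0,T]\times M$.
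\end{proposition}

The local equation forgets its initial condition.

\begin{proposition}[Emergence of Isotropy]\label{prop:isotropy}
Let $\theta_t=k^{-1}\int(q_t/\sigma)\,d\omega$ and $A_t=a_t/(\Lambda\theta_t)$. Then $\theta_t=\theta_0+2\tilde\rho t$, the determinant $\det A_t$ is nondecreasing and at most $1$, and $A_t\to I$ uniformly on $M$. In particular, $a_t/(2\Lambda t)\to\tilde\rho\,g_M$ uniformly.
\end{proposition}

\begin{proof}
Write $\ell=\omega^\top a_t^{-1}\omega$. Then $\dot q_t=2\tilde\rho\,\sigma\ell q_t$ and $\int\ell q_t=k$, so $\dot\theta=2\tilde\rho$. The definition of $\Lambda$ gives $\tr A_t\le k$, and hence $\det A_t\le1$. By the Cauchy--Schwarz inequality,
\[
\frac d{dt}\log\det a_t=2\tilde\rho\int\sigma\ell^2q_t\ \ge\ 2\tilde\rho\,\frac{(\int\ell q_t)^2}{\int q_t/\sigma}=k\,\frac{\dot\theta}\theta .
\]
Thus $\det A_t$ is nondecreasing.

We now compare two bounds on the largest eigenvalue $|b_t|$ of $b_t$. The inequality of arithmetic and geometric means gives $\tr\dot b\ge\frac{k\dot\theta}{2\Lambda\theta}(\det A)^{-1/k}$. Integrating and using monotonicity,
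\[
2\Lambda|b_t|\ge(\det A_t)^{-1/k}\log(\theta_t/\theta_0).
\]
For the other bound, take a maximizer of $|\omega|^2\sigma(\omega)$ parallel to a top eigenvector of $b_t$. For $\delta\in(0,\Lambda)$ we have $\sigma(\omega)\,\omega^\top b_t\omega\ge(\Lambda-\delta)|b_t|$ on a ball around this point, whose radius depends only on $\delta$. Therefore $\theta_t\ge c_\delta e^{2(\Lambda-\delta)|b_t|}$, with $c_\delta>0$ independent of $x$ and $t$. Together the two bounds give
\[
(\det A_t)^{-1/k}\le\frac{\Lambda}{\Lambda-\delta}\cdot\frac{\log(\theta_t/c_\delta)}{\log(\theta_t/\theta_0)} .
\]
So $\det A_t\to1$ uniformly. Since $\tr A_t\le k$, this forces $A_t\to I$.
\end{proof}

\subsection{The conformal law}

\begin{theorem}[Conformal Law]\label{thm:main}
Let $K$ be given by \eqref{eq:kernel}, let $f_t=m_t+w_t$ solve \eqref{eq:flow}, and put $\hat g=\tilde\rho\,g_M$.
\begin{enumerate}
\item[(a)] Let $\lambda=0$, and let Assumption~\ref{as:local} hold. For every $\delta>0$ there is $T_0$ such that, for each $T\ge T_0$ and each sufficiently small $h$, the following holds almost surely, for all large $d$ and then all small $\tau$. For every $t\in[T_0,T]$, the map $m_t$ embeds $M$, we have $\|w_t\|_{C^1}\le\delta$, and
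\[
\Bigl\|\frac{h^2}{2\Lambda t}\,g_{f_t}-\pi^*\hat g\Bigr\|_{L^\infty(X)}\le\delta .
\]
\item[(b)] For every $\tau>0$ and every initialization satisfying Assumption~\ref{as:init},
\[
\lim_{h\to0}\ \limsup_{\lambda\to0}\ \limsup_{d\to\infty}\ \limsup_{t\to\infty}\ \Bigl\|\frac{\lambda h^2}{\Lambda}\,g_{f_t}-\pi^*\hat g\Bigr\|_{L^1(\tilde\mu)}=0 .
\]
For each $h$, the three inner limits give an almost surely deterministic number.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $T_0$ by Proposition~\ref{prop:isotropy}, and then $h$ by Proposition~\ref{prop:local}. The volume flow with $d=\infty$ consists of embeddings on $[0,T]$, and it satisfies the metric bound on $[T_0,T]$ with $\delta/2$ in place of $\delta$. Embeddings form an open set in $C^1$. By \eqref{eq:lln} and continuous dependence, the same holds with $3\delta/4$ for the volume flow started at $m_0$, once $d$ is large. Theorem~\ref{thm:flow} now gives the claim for small $\tau$.

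(b) By Corollary~\ref{cor:canonical}, the inner limits equal $\|h^2g_*/\Lambda-\hat g\|_{L^1(\mu)}$. We show that this tends to zero by matching a lower and an upper bound on $\min\cF$.

Let $m_*$ be a minimizer, and put $A_*=h^2g_*/(\Lambda_h\tilde\rho)$. Since $v\,d\vol_M=d\mu/\tilde\rho$, Lemma~\ref{lem:kernel}(ii) applied to each component gives $\|m_*\|^2\ge\int\tr A_*\,d\mu$. Hence
\begin{equation}\label{eq:lower}
2\min\cF\ge\int(\tr A_*-\log\det A_*)\,d\mu-k\int\log(\Lambda_h\tilde\rho/h^2)\,d\mu .
\end{equation}

The volume flow supplies a competitor. Let $\bar m_t$ be the flow of Proposition~\ref{prop:local} for the initialization in Lemma~\ref{lem:kernel}(iii). We have $\|\dot{\bar m}_s\|^2=\frac d{ds}\cV(\bar m_s)$. The Cauchy--Schwarz inequality and an integration by parts give
\[
\|\bar m_t-\bar m_0\|^2\le2\sqrt t\int_0^t\sqrt s\,\|\dot{\bar m}_s\|^2\,ds
=\sqrt t\int_0^t\frac{\cV(\bar m_t)-\cV(\bar m_s)}{\sqrt s}\,ds .
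\]
As $h\to0$, the numerator converges, uniformly in $s$, to
\[
\frac12\int\log\frac{\det a_t}{\det a_s}\,d\mu\ \le\ \frac k2\log\frac ts-\frac12\int\log\det A_s\,d\mu .
\]
By Proposition~\ref{prop:isotropy}, the last integral is bounded and tends to zero as $s\to\infty$. Since $\int_0^ts^{-1/2}\log(t/s)\,ds=4\sqrt t$, we get
\[
\limsup_{h\to0}\|\bar m_t-\bar m_0\|^2\le2kt+o(t).
\]
Let $\tilde m=(\bar m_t-\bar m_0)/\sqrt{2t}$, and send $h\to0$ and then $t\to\infty$. The upper limit of $\|\tilde m\|^2$ is at most $k$. Since $hJ_{\bar m_0}$ is bounded, Propositions~\ref{prop:local} and~\ref{prop:isotropy} give $h^2g_{\tilde m}\to\Lambda\hat g$ uniformly. Therefore
\begin{equation}\label{eq:upper}
2\min\cF\le k-k\int\log(\Lambda\tilde\rho/h^2)\,d\mu+o(1)\qquad\text{as }h\to0 .
\end{equation}

Comparing \eqref{eq:lower} with \eqref{eq:upper} shows that $\int(\tr A_*-\log\det A_*-k)\,d\mu\to0$. Apply the inequality $s-1-\log s\ge c\min\{|s-1|,|s-1|^2\}$ to the eigenvalues of $A_*$. This gives $A_*\to I$ in $L^1(\mu)$, which is the claim.
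\end{proof}

The two regimes agree even in their constants, under the substitution $\lambda=1/(2t)$. The bound \eqref{eq:lower} explains the law. The encoder pays for stretching per unit volume of $X$, but it is rewarded per unit probability. The best allocation makes the squared stretch proportional to the density and equal in all directions.

\section{What the latent distribution retains}\label{sec:cons}

We can now answer the question from the introduction. A \emph{similarity} is a measure-preserving diffeomorphism that multiplies the metric by a constant.

\begin{corollary}[Recovery and Its Limits]\label{cor:recovery}
\leavevmode
\begin{enumerate}
\item[(i)] In Theorem~\ref{thm:main}(a), rescale the features by $h/\sqrt{2\Lambda t}$. The latent manifold $m_t(M)$ is diffeomorphic to $M$. Up to factors $1+O(\delta)$, lengths of curves on it are their $\hat g$-lengths, and the density of $(m_t)_\#\mu$ with respect to its volume is
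\[
\hat\rho=\rho^{\,1-k/2}\,v^{k/2}.
\]
\item[(ii)] Among data sets whose orbits have constant volume, the latent geometry $(M,\hat g,\mu)$ determines the clean geometry $(M,g_M,\mu)$ up to similarity if and only if $k\ne2$.
\item[(iii)] The latent Dirichlet form does not depend on $\rho$:
\[
\int_M|\nabla\psi|_{\hat g}^2\,d\mu=\int_M|\nabla\psi|_{g_M}^2\,v\,d\vol_M .
\]
If $M$ is connected, its spectral gap in $L^2(\mu)$ is at least $\lambda_1\min v/\max\rho$, where $\lambda_1$ is the first nonzero Laplace eigenvalue of $(M,g_M)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from the uniform metric bound and the identity $\vol_{\hat g}=\tilde\rho^{\,k/2}\vol_M$.

For (ii), the density $\hat\rho=d\mu/d\vol_{\hat g}$ is determined by the latent geometry. If $k\neq2$, then
\[
\hat\rho^{\,2/(k-2)}\,\hat g=v^{2/(k-2)}\,g_M ,
\]
which recovers $g_M$ up to a constant. If $k=2$, take $\Gamma$ trivial and $\rho$ nonconstant. The data sets $(M,g_M,\mu)$ and $(M,\rho g_M,\mu)$ both occur in Euclidean space, by Nash's embedding theorem. They have the same $\hat g$. They are not similar, because only the second has constant density.

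The identity in (iii) follows from $\hat g^{-1}\,d\mu=g_M^{-1}\,v\,d\vol_M$. If $\bar\psi$ is the volume average of $\psi$, then $\operatorname{Var}_\mu\psi\le\max\rho\int(\psi-\bar\psi)^2\,d\vol_M$. The Poincar\'e inequality on $(M,g_M)$ gives the gap.
\end{proof}

For orbits of equal volume there are three cases. On curves, the modes of the density survive, with $\hat\rho\propto\sqrt\rho$. On surfaces, the latent density is constant. For $k\ge3$ the density is reversed, and the modes of $\mu$ become the sparsest regions of the latent manifold.

The corollary also distinguishes two kinds of clusters. Connected components of $M$ survive, along with the rest of its topology. A valley of low density does not survive as a spectral bottleneck, because the bound in (iii) is independent of $\min\rho$. For $k\ne2$, such a valley can still be reconstructed through (ii).

\section{Conclusion and Future Work}

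The contrastive loss alone does not constrain the geometry of an invariant encoder when augmentations do not overlap. We have shown that kernel training selects a geometry by maximizing logarithmic volume. For local kernels the result is a conformal copy of the clean manifold, and the conformal factor is the density of the observed data.

Our results are population statements with the limits taken in the stated order, and we give no rates. Without weight decay, we cover arbitrarily long finite time windows at low temperature. The limit $t\to\infty$ at fixed temperature remains open in that case. So do embeddings normalized to the sphere and augmentations that are not isometries. The main remaining problem is to combine the volume principle with the evolving kernels emphasized in \cite{calderlee}. Corollary~\ref{cor:recovery} gives a baseline against which the effect of such feature learning can be measured.

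\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:global}}\label{app:global}

We use the {\L}ojasiewicz--Simon inequality in the following form \cite{feehan}. Let $F$ be real analytic near a critical point $W_*$ in a Hilbert space, with Fredholm Hessian at $W_*$. Then, for some $\vartheta\in(0,1/2]$ and all $W$ near $W_*$,
\begin{equation}\label{eq:loj}
|F(W)-F(W_*)|^{1-\vartheta}\le C\|\nabla F(W)\| .
\end{equation}
The optimality certificate below is standard for factorized convex problems \cite{journee}. Step 3 is analogous to the escape argument of \cite{chizat}, with injectivity in place of full support.

\begin{proof}
First let $d=\infty$ and $W_0=Q^{1/2}$. The flow reads $\dot W=W(S(G)-\lambda)$, where
\[
S(G)=\frac1\tau\,\E_p\bigl[(K_{u'}-K_u)^{\otimes2}\bigr]-\frac1\tau\iint(K_{\gamma u}-K_u)^{\otimes2}\,d\gamma\,d\tilde\mu(u).
\]
The operators $S(G)$ are self-adjoint, compact and uniformly bounded. Squared latent distances are linear in $G$, so $F$ is convex in $G$, with gradient $(\lambda-S)/2$. A critical point satisfies $G(S-\lambda)=0$. By convexity, it is a global minimizer if $S\preceq\lambda$.

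\emph{Step 1: compactness.} By \eqref{eq:crude}, $F$ is coercive, so $W_t$ is bounded and $\int_0^\infty\|\nabla F(W_t)\|^2dt<\infty$. Let $\Pi_j$ be finite-rank orthogonal projections increasing to the identity. Since $\{K_u\}$ is compact, $\eps_j=\sup_G\|S(G)(I-\Pi_j)\|_{op}$ tends to zero. Duhamel's formula gives
\[
\sup_t\|W_t(I-\Pi_j)\|\le\|W_0(I-\Pi_j)\|+C\eps_j/\lambda\longrightarrow0 .
\]
Thus $\{G_t\}$ is precompact in trace norm. There are therefore times $t_i\to\infty$ along which $G_{t_i}^{1/2}$ converges to a critical point $W_*$. Write $S_*=S(W_*^*W_*)$. Since $W_*S_*=\lambda W_*$ and $S_*$ is compact, the range $R$ of $W_*$ has finite dimension.

\emph{Step 2: convergence.} The function $F$ is analytic, because $W\mapsto|\Delta f|^2$ is a continuous quadratic map into $C(X\times X)$. With $f_*(u)=W_*K_u$ and $\psi(u)=VK_u$, its Hessian is
\[
\nabla^2F(W_*)[V,V]=\tr\bigl(V(\lambda-S_*)V^*\bigr)+\tau^{-2}\int\operatorname{Var}_{p_u}(\Delta f_*\cdot\Delta\psi)\,d\tilde\mu(u).
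\]
Rotations of $\ell^2$ can prevent it from being Fredholm, so we remove most of them.

Let $E\subset\cH$ be the finite-dimensional span of the eigenvectors of $S_*$ with eigenvalue at least $\lambda/2$. Fix a subspace $R'\supset R$ of dimension $\dim R+\dim E$, and let $\mathcal Y=\{V:V(E)\subset R'\}$. The operators that vanish on $E$ have finite codimension in $\mathcal Y$, and on them the Hessian is at least $\frac\lambda2\|V\|^2$. So the Hessian of $F|_{\mathcal Y}$ is Fredholm, and \eqref{eq:loj} holds for $W\in\mathcal Y$ near $W_*$.

For any $W$ there is an orthogonal map $U$ of $\ell^2$ that fixes $R$ pointwise and satisfies $UW\in\mathcal Y$. It preserves $F$, $\|\nabla F\|$ and the distance to $W_*$. Hence \eqref{eq:loj} holds in a full neighborhood of $W_*$. Within that neighborhood, and as long as $F>F(W_*)$, it gives
\[
\|\dot W\|\le-\frac C\vartheta\,\frac d{dt}\bigl(F(W)-F(W_*)\bigr)^{\vartheta}.
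\]
Since $F(W_t)\downarrow F(W_*)$, for large $i$ the trajectory started at $G_{t_i}^{1/2}$ stays in the neighborhood and has finite length. Its Gram operators are the $G_t$ with $t\ge t_i$. Thus $G_t$ converges in trace norm to the Gram operator of a critical point, and $S_t=S(G_t)$ converges in norm to some $S_\infty$.

\emph{Step 3: the limit is a global minimizer.} Suppose that $S_\infty-\lambda$ has positive eigenvalues. There are finitely many. Let $c$ be the smallest, and let $\Pi$ be the projection onto their eigenspaces. For each $a\in\ell^2$, the bounded function $\psi_t=W_t^*a$ solves $\dot\psi=(S_t-\lambda)\psi$. Put
\[
\Phi(\psi)=\|\Pi\psi\|^2-\|(I-\Pi)\psi\|^2 .
\]
Choose $T$ such that $\|S_t-S_\infty\|_{op}\le c/4$ for $t\ge T$. Whenever $t\ge T$ and $\Phi(\psi_t)\ge0$,
\[
\frac d{dt}\Phi(\psi_t)\ge2c\|\Pi\psi_t\|^2-\frac c2\|\psi_t\|^2\ge c\,\Phi(\psi_t).
\]
The operator $W_T$ is the product of $Q^{1/2}$ and an invertible propagator, so it is injective. Hence $W_T^*$ has dense range, and we can choose $a$ with $\Phi(\psi_T)>0$. Then $\psi_t$ grows exponentially, which is a contradiction. So $S_\infty\preceq\lambda$ and $F(W_t)\to\min F$.

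\emph{Step 4: finite dimension.} Given $\delta>0$, choose a time at which the flow with $d=\infty$ has energy below $\min F+\delta$. By \eqref{eq:lln} and continuous dependence, the same holds at that time for all large $d$. The energy only decreases afterwards.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

\begin{proof}
(i) Lift $x,x'$ to $u,u'\in X$, and identify tangent vectors $a,a'$ with their horizontal lifts. Then
\[
a^\top N_h(x,x')\,a'=-h^{-n}\int\nabla^2\kappa\Bigl(\frac{u-\gamma u'}h\Bigr)[a,\gamma a']\,d\gamma .
\]
This is an integral over the orbit of $u'$, against its volume divided by $v(x')$. By compactness, $|u-\gamma u'|\ge c\dist(x,x')$, and the part of any orbit inside a ball of radius $r$ has volume at most $Cr^{n-k}$. The rapid decay of $\nabla^2\kappa$ gives the stated bound.

Along a blow-up sequence, take convergent lifts $u_h$ of $x_h$, and lift $x_h^\xi$ and $x_h^{\xi'}$ along horizontal geodesics. Dilate by $1/h$ about $u_h$. The first lift converges to the horizontal vector $\xi$. The orbit of the second converges locally smoothly to $\xi'$ plus the vertical space. The action is free, so the group elements that contribute on bounded sets tend to the identity. The tails are uniformly small by the estimates above. Since $\kappa$ is radial, $h^kN_h$ converges to
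\[
-\frac1{v(x)}\int_{\R^{n-k}}\nabla_\xi^2\kappa(\xi-\xi',\zeta,0)\,d\zeta=\frac{\eta(\xi-\xi')}{v(x)} .
\]

(ii) The best constant is the norm of the positive integral operator $\mathcal N$ with kernel $N_h$ on $L^2(TM,v\,\vol_M)$. It suffices to show that $\limsup\|\mathcal N\|\le\Lambda$. In this part, norms and inner products refer to that $L^2$ space.

Fix $R$. For a vector field $Y$, let $Y_x$ be its restriction to the geodesic ball $\mathbb B_x$ of radius $Rh$ about $x$. By (i), the compression of $\mathcal N$ to $\mathbb B_x$ converges after rescaling, uniformly in $x$, to a compression of convolution with $\eta$. That convolution has norm $\Lambda$. Hence
\[
\langle Y_x,\mathcal NY_x\rangle\le(\Lambda+o(1))\|Y_x\|^2 .
\]
Integrate over $x$ against $\vol_M$, and divide by the volume $V_0$ of a Euclidean $k$-ball of radius $Rh$. The right side becomes $(\Lambda+o(1))\|Y\|^2$. The left side becomes the quadratic form with kernel $\chi N_h$, where
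\[
\chi(y,y')=\frac{\vol_M(\mathbb B_y\cap\mathbb B_{y'})}{V_0},\qquad |1-\chi(y,y')|\le\frac{k\dist(y,y')}{Rh}+o(1).
\]
By (i) and Schur's test, this form differs from $\langle Y,\mathcal NY\rangle$ by at most $(C/R+o(1))\|Y\|^2$. Let $h\to0$ and then $R\to\infty$.

(iii) The map $z\mapsto\kappa((\cdot-z)/h)|_X$ is bounded and continuous into $\cH$, so $\E\|\phi\|^2<\infty$. The number $\langle Q\psi,\psi\rangle$ is a positive multiple of
\[
\int_\Omega\bigl\langle\psi,\kappa((\cdot-z)/h)\bigr\rangle^2dz .
\]
The integrand is continuous and equals $h^{2n}\psi(z)^2$ on $X$, so $Q$ is injective.

The covariance of $\phi$ is $h^{k-n}(\kappa*\kappa)((u-u')/h)$, up to an error smaller in $C^2$ than any power of $h$. Apply (i) with $\kappa*\kappa$ in place of $\kappa$. This gives the boundedness and convergence in Assumption~\ref{as:local}, with $q_0=\sigma_0/((2\pi)^kv)$, where $\sigma_0$ is the function $\sigma$ for $\kappa*\kappa$. Finally,
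\[
0<\sigma_0(\omega)\le\sigma(\omega)\sup_{\omega'}\hat\kappa(\omega,0,\omega'),
\]
and the last factor decays rapidly in $\omega$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}\label{app:local}

\begin{proof}
Write $m(x)=W\bar K_x$. The volume flow reads
\[
\dot W=W\bar S_t,\qquad\langle\bar S_t\psi,\psi\rangle=\int\nabla\psi^\top g_{m_t}^{-1}\nabla\psi\,d\mu .
\]
It continues as long as $g_{m_t}$ stays uniformly positive. The operator $W_0$ is injective on $\bH$, and hence so is $W_t$. Since $\bH$ separates points, $m_t$ is an embedding for as long as the flow exists.

Put $B_t(x,x')=h^2J_{m_t}(x)^\top J_{m_t}(x')$. At $t=0$ this is the tensor in Assumption~\ref{as:local}. Differentiation gives the closed equation
\begin{equation}\label{eq:B}
\partial_tB(x,x')=\int\Bigl[B(x,y)B(y,y)^{-1}N_h(y,x')+N_h(x,y)B(y,y)^{-1}B(y,x')\Bigr]\,d\mu(y).
\end{equation}
Choose $c_0>0$ with $a_0\succeq2c_0I$ on $M$. Let $T_h$ be the first time at which some $B_t(y,y)$ has an eigenvalue equal to $c_0$, or $T$ if there is none. Lemma~\ref{lem:kernel}(i) gives $\sup_x\int|N_h(x,y)|\,d\mu(y)\le C$. By Gr\"onwall's inequality, $B_t$ is bounded on $[0,T_h]$, uniformly in $h$.

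Fix a blow-up sequence with limit $x$, and put
\[
\mathcal B_t(\xi)=\int e^{i\omega\cdot\xi}\,\omega\omega^\top q_t\,d\omega,
\]
so that $\mathcal B_t(0)=a_t$. We have $\omega\omega^\top a^{-1}\omega\omega^\top=(\omega^\top a^{-1}\omega)\,\omega\omega^\top$. Hence \eqref{eq:ode} implies
\begin{equation}\label{eq:flat}
\partial_t\mathcal B=\tilde\rho(x)\bigl[\mathcal B*(a_t^{-1}\eta)+\eta*(a_t^{-1}\mathcal B)\bigr].
\end{equation}
Define the uniformly bounded errors
\[
e_{h,R}(t)=\sup_{s\le\min(t,T_h)}\ \sup_{|\xi|,|\xi'|\le R}\bigl|B_s(x_h^\xi,x_h^{\xi'})-\mathcal B_s(\xi-\xi')\bigr|,\qquad
e(t)=\sup_R\limsup_{h\to0}e_{h,R}(t).
\]

Subtract the integrated forms of \eqref{eq:B} and \eqref{eq:flat}. Split the spatial integral into the points $y=x_h^{\xi''}$ with $|\xi''|\le R'$ and the rest. On the first part, $N_h\,d\mu$ converges to $\tilde\rho(x)\,\eta\,d\xi''$ by Lemma~\ref{lem:kernel}(i), and matrix inversion is Lipschitz on $\{a\succeq c_0I\}$. The rest is at most a number $\eps_R(R')$, independent of $h$, that tends to zero as $R'\to\infty$. Thus
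\[
e_{h,R}(t)\le o(1)+\eps_R(R')+C\int_0^te_{h,R'}(s)\,ds,
\]
with $C$ independent of $R$ and $R'$. Let $h\to0$, using the reverse Fatou lemma. Then let $R'\to\infty$, and finally $R\to\infty$. We obtain $e(t)\le C\int_0^te(s)\,ds$, so $e\equiv0$.

The blow-up sequence was arbitrary. By compactness of $M$, it follows that $B_t(x,x)-a_t(x)\to0$ uniformly on $[0,T_h]\times M$. Since $a_t\succeq2c_0I$, we have $T_h=T$ for small $h$.
\end{proof}

\end{document}
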